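\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\title{Local statistics of lozenge tilings at a rough sloping wall and an application to the half-hexagon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniformly random lozenge tilings, or non-intersecting lattice paths, next to an impenetrable wall. The wall may be any lattice path within bounded distance of a dilated $C^2$ curve of non-extremal slope, and it need not be periodic. At a point of the wall where the limit shape is differentiable and the density of paths lies strictly between $0$ and $1$, we prove that the local statistics asymptotically depend only on this density and on the wall. They are given by a uniquely determined Gibbs measure on a half-plane, which is determinantal. For periodic walls we compute its kernel. The main tool is a boundary Harnack principle for the Green function of the paths. As an application we prove a law of large numbers for the area below the lowest path in a half-hexagon with proportionally growing sides, which gives the asymptotics of the expected area asked for by Schwerdtfeger.
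\end{abstract}

\section{Introduction}
This article deals with non-intersecting lattice paths that are pressed against a wall. A \emph{path} is an integer valued function on an interval of $\Z$ with increments in $\{0,1\}$. Fix a path $W$, the \emph{wall}. The points $(t,x)\in\Z^2$ with $x>W(t)$ are called \emph{sites}, and $b_t=(t,W(t)+1)$ is the lowest site in column $t$. A configuration is a family of paths
\[
W<X_1<X_2<\ldots,\qquad\text{with height function}\quad h(t,x)=\#\{i:\;X_i(t)\le x\}.
\]
The two kinds of steps and the vacant sites correspond to the three kinds of tiles in a lozenge tiling. We ask what a large uniformly random configuration looks like at bounded distance from the wall.

For the zigzag wall $W(t)=\lceil t/2\rceil$ one has the reflection principle. Schwerdtfeger \cite{Sch11} used the resulting formulas \cite{ForNor09} and the asymptotics of \cite{BKMM07} to show that the statistics at the bottom of a half-hexagon are governed by a difference of two sine kernels. Kernels of this type also appear in \cite{BorKua10,TraWid07}. For dominoes, the inverse Kasteleyn matrix has been analysed up to the boundary when the latter has special combinatorics \cite{Ken00,Rus18}. In general this matrix is very sensitive to the microscopic shape of the boundary, see the discussion in \cite[Section 1.4]{CLR23}. Aggarwal \cite{Agg23}, after earlier work of Laslier \cite{Las19}, proved the prediction of \cite{CKP01} that local statistics of lozenge tilings are universal. These results concern interior points of the liquid region.

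We prove the corresponding statement at a wall of general slope and shape. In brief, let $v,\rho\in(0,1)$ and let $W$ be \emph{any} path with $\sup_t|W(t)-vt|<\infty$. Then there is exactly one Gibbs measure $\mu_{W,\rho}$ above $W$ whose height function is asymptotic to $\rho(x-vt)$. It is determinantal, and it is the local limit of every sequence of tilings which has this wall microscopically and this slope macroscopically. No value of $v$ or $\rho$ in $(0,1)$ is excluded. If $W$ is periodic, the kernel is expressed by a measure whose moments count single paths above $W$. To our knowledge no local limit theorem was available for such walls, even for a staircase like $W(t)=\lceil t/3\rceil$.

The difficulty is that comparison with solvable models determines heights only up to an error which grows with the scale. It cannot tell whether one additional path leaves a trace at the wall. Proposition \ref{prop:onepath} shows that, in a box of size $r$, an additional path changes the probability of touching the wall near the centre by $O(r^{-1/5})$.

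Several ingredients are borrowed. The comparison with hexagons is due to Laslier and Toninelli \cite{LasTon15}, and its iteration over scales to Aggarwal \cite{Agg23}. Counting sign changes is the method of Sturm and of Gantmacher and Krein \cite{GanKre02}. The passage from real solutions of the Kasteleyn equation to complex valued functions comes from \cite{Ken08,CLR23}, and our energy estimate imitates the theory of quasiregular maps \cite{Ric93}.

\medskip

\noindent
\textbf{Outline of the paper:} Section \ref{sec:tilings} contains the applications to tilings. In Section \ref{sec:corr} we introduce the Green function of a finite family of paths. Section \ref{sec:assumptions} lists the assumptions for the general results, which are stated in Section \ref{sec:statements} and proved in Section \ref{sec:proofs}. The statements of Section \ref{sec:tilings} are deduced in Section \ref{sec:tilingproofs}.

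\section{Random tilings along a wall}\label{sec:tilings}

Let $\mathcal D_n$ be simply connected tileable domains which, together with their boundary heights, converge after rescaling by $1/n$ as in \cite{CKP01}. By the variational principle of that paper, the rescaled height function of a uniform tiling converges uniformly, in probability, to a \emph{limit shape} $H$. Suppose that in a macroscopic neighbourhood of the origin $\mathcal D_n$ is the region above a path $W_n$, on which the height is $0$, and that
\begin{equation}\label{curvedwall}
|W_n(t)-n\,w(t/n)|\le B,\qquad w\in C^2,\quad w(0)=0,\quad v:=w'(0)\in(0,1),
\end{equation}
with $B$ independent of $n$. Every subsequence of $(W_n)$ has a pointwise convergent subsequence.

\begin{theorem}\label{thm:tilings}
Assume \eqref{curvedwall}, and assume that $H(t,x)=\rho(x-vt)+o(|t|+|x|)$ at the origin, with $0<\rho<1$. Along every subsequence on which $W_n$ converges pointwise to a path $W$, the uniform tiling of $\mathcal D_n$ converges locally in distribution to the determinantal measure $\mu_{W,\rho}$ of Theorem \ref{thm:gibbs}.
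\end{theorem}

\noindent
\textbf{Remark.} The level lines of a plane partition of skew shape with bounded entries, shifted apart, are non-intersecting paths between two walls. So the theorem describes such plane partitions at those points of the border of the shape where its hypotheses hold.

\medskip

The $(k,R)$\emph{-half-hexagon} corresponds to the wall $W(t)=\lceil t/2\rceil$ and $k$ paths with $X_i(0)=i$ and $X_i(2R)=R+i$. We measure the area below the lowest path by the number of vacant sites below it,
\[
\mathcal A_{k,R}=\sum_{t=0}^{2R}\bigl(X_1(t)-W(t)-1\bigr).
\]
The asymptotic evaluation of the expected area is proposed in the conclusion of \cite{Sch11}. For $e\in\{1,2\}$ and $i,j\ge0$ put
\[
\mathcal S^{e,\rho}_{ij}=\frac{\sin(\pi\rho(i-j))}{\pi(i-j)}-\frac{\sin(\pi\rho(i+j+e))}{\pi(i+j+e)},
\]
where the first term equals $\rho$ for $i=j$. For $e=1$ this is the kernel of \cite{Sch11} evaluated at the heights $i+1/2$ and $j+1/2$.

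\begin{theorem}\label{thm:area}
Let $k\to\infty$ and $R/k\to\kappa\in(0,\infty)$. Then, in $L^1$,
\[
\frac{\mathcal A_{k,R}}{R}\longrightarrow\int_0^1\sum_{e=1}^2\sum_{m\ge1}\det\left(\delta_{ij}-\mathcal S^{e,\rho(s)}_{ij}\right)_{0\le i,j<m}\dd s<\infty,
\]
where $\rho(s)\in(0,1)$ is defined by $\cot\bigl(\pi\rho(s)/2\bigr)=\kappa\sqrt{s(1-s)/(1+\kappa)}$.
\end{theorem}

\section{Correlation functions}\label{sec:corr}

Fix an integer $r$ and a second path $U$, the \emph{ceiling}, and let
\[
\Omega=\{(t,x):\;|t|\le r,\;W(t)<x<U(t)\}.
\]
Let $S$ and $S'$ be sets of $k$ sites in the first and last column of $\Omega$. Suppose that the number $Z$ of non-intersecting families in $\Omega$ from $S$ to $S'$ is positive. The uniform measure on these families is called the \emph{finite model} with data $(S,S')$. Write $\cN_\Omega(u,u')$ for the number of paths in $\Omega$ from $u$ to $u'$. By the Lindstr\"om--Gessel--Viennot lemma \cite{GesVie85} the matrix $\mathsf A=(\cN_\Omega(a,a'))_{a\in S,a'\in S'}$ has determinant $Z$. Define the \emph{Green function}
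\begin{equation}\label{green}
G(u,u')=\cN_\Omega(u,u')-\sum_{a\in S,\,a'\in S'}\cN_\Omega(u,a')\,\mathsf A^{-1}(a',a)\,\cN_\Omega(a,u').
\end{equation}
Functions on $\Omega$ are extended by zero. We say that $\varphi$ obeys \emph{Pascal's rule} at $(t+1,x)$ if
\begin{equation}\label{pascal}
\varphi(t+1,x)=\varphi(t,x)+\varphi(t,x-1),
\end{equation}
and we call the sites on the right the \emph{predecessors} of $(t+1,x)$.

\begin{lemma}\label{lem:green}
Let the sites $u,u_i,b_s,b_t$ below lie strictly between the first and the last column.
\begin{enumerate}
\item For distinct sites, $\Prob(u_1,\ldots,u_m\text{ are vacant})=\det(G(u_i,u_j))_{i,j\le m}$.
\item $G(u,\cdot)$ is the only function which obeys \eqref{pascal} outside the first column, with $1$ added to the right side at $u$, and which vanishes on $S'$ and on the first column outside $S$.
\item For $s\le t$ we have $G(b_s,b_t)=\sum_\gamma\Prob(X_1>\gamma\text{ on }[s,t])$, the sum being over the paths $\gamma$ in $\Omega$ from $b_s$ to $b_t$. For $t<s$, $-Z\,G(b_s,b_t)$ is the number of families whose lowest path stops at $b_t$ and resumes at $b_s$.
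\end{enumerate}
\end{lemma}
\begin{proof}
By the Schur complement formula, $Z\det(G(u_i,u'_j))$ is the determinant of $\cN_\Omega$ with the additional sources $u_i$ and sinks $u_j'$. It is therefore a signed count of vertex-disjoint families. If $u'_i=u_i$, the additional paths are single points, which gives (1). A path through a lowest site is the lowest path at that time. Hence in (3) the permutation is the identity for $s\le t$ and a transposition for $t<s$. The properties in (2) are read off from \eqref{green}, and uniqueness holds because $\mathsf A$ is invertible.
\end{proof}

Suppose now that $|W(t)-vt|\le B$ with $0<v<1$, and put $y=x-vt$. Away from the ceiling, Pascal's rule can be rewritten in two ways:
\begin{align}
\varphi(t,x)&=\varphi(t+1,x)-\varphi(t,x-1)\qquad\text{if }x\ge W(t)+2,\label{down}\\
\varphi(t,x)&=\varphi(t+1,x+1)-\varphi(t,x+1).\label{up}
\end{align}
Both use the rule only at sites with two predecessors. The first lowers $y$ by at least $v$, so iterating it expresses $\varphi$ at a given site by finitely many values $\varphi(b_t)$. The second raises $y$ by at least $1-v$.

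In its first variable $G$ satisfies the adjoint rule, which lowers $y$ when written as
\[
G((t+1,x+1),u')=G((t,x),u')-G((t+1,x),u')-\delta_{(t,x),u'}.
\]
Consequently $G(u,u')$ is an affine combination of finitely many values $G(b_s,b_t)$, whose coefficients do not depend on $r,U,S,S'$ once $\Omega$ is large enough. We call this the \emph{reduction to the wall}.

\section{Assumptions}\label{sec:assumptions}

Height functions are the integer valued functions which vanish for $x\le W(t)$ and increase by $0$ or $1$ along each of the vectors $(0,1)$, $(-1,0)$, $(1,1)$. Points differing by one of these vectors are \emph{adjacent}. A random height function is \emph{Gibbs} on a set of sites if, given its values outside any finite subset, it is uniformly distributed. A \emph{Gibbs measure above $W$} has this property on the set of all sites.

Given a slope $v$, we always write $y=x-vt$. Let $\Lambda(r,r')$ be the set of sites with $|t|<r$ and $y<r'$. Its \emph{rim} consists of the other sites adjacent to it. We abbreviate $\Lambda_r=\Lambda(r,r)$ and denote its rim by $\partial_r$.

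Let $N$ run through a sequence tending to infinity, and let $\delta_N\to0$.

\subsubsection*{The wall}
The paths $W_N$ converge pointwise to a path $W$. There are a constant $B$ and slopes $v_N\to v\in(0,1)$ such that
\begin{equation}\label{ass:wall}
|W_N(t)-v_Nt|\le B+\delta_Nt^2/N\qquad\text{for }|t|\le N+1.
\end{equation}

\subsubsection*{The height function}
The random height function $h_N$ above $W_N$ is Gibbs on $\Lambda_N$, defined with the slope $v_N$. For some $\rho\in(0,1)$ the event
\begin{equation}\label{ass:flat}
\max_{\partial_N}|h_N-\rho y|\le\delta_NN
\end{equation}
has probability tending to one.

\section{Statement of asymptotic results}\label{sec:statements}

Convergence of height functions means convergence in distribution on every finite set.

\begin{theorem}\label{thm:gibbs}
Let $v,\rho\in(0,1)$ and let $W$ be a path on $\Z$ with $|W(t)-vt|\le B$. There is exactly one Gibbs measure $\mu_{W,\rho}$ above $W$ under which $N^{-1}\max_{\partial_N}|h-\rho y|\to0$ in probability. It has a kernel $G_{W,\rho}$ such that, for distinct sites,
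\[
\mu_{W,\rho}(u_1,\ldots,u_m\text{ are occupied})=\det\bigl(\delta_{ij}-G_{W,\rho}(u_i,u_j)\bigr)_{i,j\le m}.
\]
For fixed $B$, the measure and the kernel depend continuously on $(W,v,\rho)$.
\end{theorem}

\begin{theorem}\label{thm:universal}
Under the assumptions of Section \ref{sec:assumptions}, $h_N$ converges to $\mu_{W,\rho}$.
\end{theorem}

For periodic walls the kernel can be identified. Let $\cN(u,u')$ be the number of paths from $u$ to $u'$ that stay strictly above $W$.

\begin{theorem}\label{thm:periodic}
Let $W(t+q)=W(t)+p$ with $0<p<q$, and put $v=p/q$. For any two sites $u,u'$ there is a unique locally finite signed measure $\sigma_{u,u'}$ on $(0,2^q]$ with
\[
\int\lambda^m\,\dd\sigma_{u,u'}(\lambda)=\cN\bigl(u,u'+m(q,p)\bigr)\qquad\text{for all large }m,
\]
the integrals converging absolutely. For every $\rho\in(0,1)$,
\[
G_{W,\rho}(u,u')=\cN(u,u')-\sigma_{u,u'}\bigl([\lambda(\rho),2^q]\bigr),\qquad
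\lambda(\rho)=\frac{\sin^q(\pi\rho)}{\sin^p(\pi\rho v)\,\sin^{q-p}(\pi\rho(1-v))}.
\]
\end{theorem}

\noindent
\textbf{Remark.} For the staircase $W(t)=\lceil t/q\rceil$ the moments of $\sigma_{b_0,b_0}$ are the Fuss--Catalan numbers $\binom{qm}{m}/((q-1)m+1)$. The probability that the lowest path visits $b_0$ is thus a tail of the Fuss--Catalan distribution. It equals
\begin{equation}\label{fuss}
\rho-\frac{q-1}{\pi}\,\frac{\sin(\pi\rho)\sin(\pi\rho/q)}{\sin(\pi\rho(q-1)/q)}.
\end{equation}

\section{Proofs of the asymptotic results}\label{sec:proofs}

Positive constants $c,C$ depend only on $v,\rho,B$ and may change from line to line. The scale $r$ is always taken large enough.

\subsection{The height function near the wall}

We use two known results.

\begin{fact}[\cite{CEP96,Gor21}]\label{fact:mono}
If two boundary conditions for a finite set are pointwise ordered, then the uniform measures on their extensions can be coupled so that the extensions are ordered in the same way.
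\end{fact}

\begin{fact}[Theorem 2, Section 4 and Theorem 3.4 in \cite{LasTon15}; the last is based on \cite{Pet15}]\label{fact:hex}
Fix a slope at which all three tiles have positive density. The Euler--Lagrange equation at this slope is a linear relation, with positive definite coefficient matrix, on the Hessian. For every Hessian satisfying it there are a hexagon and a point inside the inscribed ellipse where the limit shape $H$, which is analytic there, has this slope and this Hessian.

Moreover, fix $\varepsilon,m>0$ and a compact subset of the interior of the ellipse, and dilate by a large factor $A$, rounding the side lengths. With probability $1-O(A^{-m})$ the height function of a uniform tiling differs from $A\,H(\cdot/A)$, up to a deterministic constant, by at most $A^\varepsilon$ on the dilated subset.
\end{fact}

In this subsection all constants are locally uniform in $v$.

\begin{lemma}\label{lem:step}
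Let $r^{-1/2}\le\delta\le c$, $0\le\eta\le c$ and $1\le r'\le r$, and let $|W(t)-vt|\le B+\delta t^2/(10r)$ for $|t|\le r+1$. Let $h$ be uniform on $\Lambda(r,r')$, with values on the rim satisfying
\[
|h-\rho y|\le\eta y_++\delta t^2/r.
\]
Then, with probability $1-O(r^{-10})$,
\[
|h-\rho y|\le(\eta+C\delta)y_++4\delta t^2/r+r^{1/30}\qquad\text{on }\Lambda(r,r').
\]
\end{lemma}
\begin{proof}
In Fact \ref{fact:hex} take the slope of $\rho y$ and a Hessian which is negative in the direction $(1,v)$. This Hessian is indefinite, hence invertible. So all nearby slopes occur at nearby points of the same hexagon.

Put $A=r/(2\delta)\le r^{3/2}$ and dilate by a suitable constant multiple of $A$. By Taylor's formula we obtain, for every $\rho'$ close to $\rho$, the height function $h^*$ of a uniform tiling such that
\[
h^*=\rho'y-(1+O(\delta))\,t^2/A+O(\delta|y|)+O(r^{1/40})
\]
on $\Lambda(r,r')$ and the adjacent points, with probability $1-O(r^{-10})$. Note that $t^2/A=2\delta t^2/r$.

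Take $\rho'=\rho-\eta-C\delta$. Then $h^*\le h+Cr^{1/40}$ at the points of the rim with $y\ge0$. On the wall, and at sites with $y<0$, both $|y|$ and $h$ are at most $2B+\delta t^2/(5r)$. So the inequality holds there as well. By Fact \ref{fact:mono} it extends to the interior under a suitable coupling, and the lower bound for $h$ follows. For the upper bound use the opposite Hessian and $\rho'=\rho+\eta+C\delta$.
\end{proof}

\begin{lemma}\label{lem:locallaw}
Let \eqref{ass:wall} hold with $\delta_N\le c$, and let $h_N$ be Gibbs on $\Lambda_N$. For $C\le r\le\sqrt N$, the probability that \eqref{ass:flat} holds and
\[
\max_{\Lambda_{2r}}|h_N-\rho y|>C\delta_Nr+3r^{1/15}
\]
is $O(r^{-10})$.
\end{lemma}
\begin{proof}
Put $r_j=16^{-j}N$, $\delta^{(j)}=10\cdot2^{-j}\delta_N+r_j^{-1/2}$ and $\eta_j=(C+1)\sum_{i<j}\delta^{(i)}$, with $C$ from Lemma \ref{lem:step}. Suppose that
\begin{equation}\label{induction}
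|h_N-\rho y|\le\eta_jy_++\delta^{(j)}r_j\qquad\text{on }\partial_{r_j}.
\end{equation}
For $j=0$ this follows from \eqref{ass:flat}. Since $r_j\le y_++t^2/r_j$ on the rim, Lemma \ref{lem:step} shows that, except with conditional probability $O(r_j^{-10})$,
\begin{equation}\label{induction2}
|h_N-\rho y|\le\eta_{j+1}y_++4\delta^{(j)}t^2/r_j+r_j^{1/30}\qquad\text{on }\Lambda_{r_j}.
\end{equation}
On $\partial_{r_{j+1}}$ the last two terms add up to at most $\delta^{(j)}r_{j+1}/2\le\delta^{(j+1)}r_{j+1}$. This is \eqref{induction} for $j+1$. As $\eta_{j+1}=O(\delta_N+r_j^{-1/2})$ remains small, we may continue until $r^2\le r_j<16r^2$. Then \eqref{induction2} gives the assertion.
\end{proof}

\subsection{One additional path: sign changes}\label{sec:signs}

Until the end of Section \ref{sec:bhp} we assume $|W(t)-vt|\le B$ and consider finite models with ceiling $U(t)=\lfloor vt\rfloor+r$. Put
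\[
M=r^{1/8},\qquad L=r/M.
\]
Data $(S,S')$ with $\#S=\#S'=k$ are \emph{admissible} if the heights they prescribe in the first and last column differ from $\rho y$ by at most $M$. The ordinates $x_i,x_i'$ of the $i$th points of $S,S'$ then satisfy $x_i'-x_i=2vr+O(M)$, and $k=\rho r+O(M)$. Hence
\begin{equation}\label{minimal}
X_i(t)=\max\bigl(x_i,\;x_i'-r+t,\;W(t)+i\bigr)
\end{equation}
is a family in $\Omega$ from $S$ to $S'$, and $Z>0$.

\begin{prop}\label{prop:onepath}
Let $(S,S')$ and $(S_+,S'_+)=(S\cup\{a\},S'\cup\{a'\})$ be admissible data for $k$ and $k+1$ paths. Let $o=b_{t_0}$, where $|t_0|\le r^{1/4}$ and $W(t_0-1)=W(t_0)$. Then the probabilities that $o$ is occupied in the two models differ by at most $Cr^{-1/5}$.
\end{prop}

Let $\varphi_0$ and $\varphi_1$ be the Green functions $G(o,\cdot)$ of the two models and $\cV$ their real linear span. Put $\epsilon_t=-1$ for $t<t_0$ and $\epsilon_t=1$ for $t\ge t_0$. Then
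\[
\epsilon_t\varphi_j(b_t)>0\qquad\text{for }|t|\le r/2,\;j=0,1.
\]
This follows from Lemma \ref{lem:green}(3). For $t<t_0$, note that the lowest path of \eqref{minimal} equals $W+1$ for $|t|\le r/2$. For $t\ge t_0$, use \eqref{minimal} with $W(t)$ replaced by $\min(W(t)+1,\,W(-r)+r+t,\,W(r))$. We may therefore define
\[
g(t)=\log\frac{\varphi_1(b_t)}{\varphi_0(b_t)},\qquad|t|\le r/2.
\]
If $p_j$ is the probability that $o$ is occupied in model $j$, then $\varphi_j(o)=1-p_j$. The only predecessor of $o$ is $b_{t_0-1}$, so $\varphi_j(b_{t_0-1})=-p_j$. Thus
\begin{equation}\label{odds}
|p_1-p_0|\le\Bigl|\log\frac{p_1}{1-p_1}-\log\frac{p_0}{1-p_0}\Bigr|=|g(t_0-1)-g(t_0)|.
\end{equation}
It remains to show that the ratio of the two solutions is almost constant along the wall near $o$. This is a boundary Harnack principle. If $\varphi_0(a')=0$, then $\varphi_0=\varphi_1$ by Lemma \ref{lem:green}(2), so we assume $\varphi_0(a')\neq0$.

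The gaps of $S$ have length $O(M)$. Hence there is $r_1=r-CM$ such that every site of $\Omega$ with $t\ge-r_1$ can be reached by a path from $S$. Call a real function on $\Omega$ \emph{regular} if
\begin{itemize}
\item it vanishes in the first column outside $S_+$ and obeys \eqref{pascal} in the other columns, except possibly at $o$;
\item it alternates strictly in sign along $S'_+$;
\item it has no zero with $t\ge-r_1$.
\end{itemize}
Every $\varphi\in\cV$ is a limit of regular functions. Indeed, first make $\varphi(a')\ne0$ by adding a small multiple of $\varphi_0$. Since $\mathsf A$ is invertible, a small change of the initial values on $S$ then produces alternating signs on $S_+'$. A further generic small change on $S$ removes the zeros.

\begin{lemma}\label{lem:signs}
Let $\varphi$ be regular.
\begin{enumerate}
\item Each column contains at most $k+1$ sign changes of $\varphi$. There is a non-intersecting family $Y$ of $k$ paths from points of $S_+$ to points of $S'_+$ such that $\varphi$ has a constant strict sign along each path, and these signs alternate.
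\item If $(t+1,x)\ne o$, then $\varphi(t,x)$, $-\varphi(t+1,x)$ and $-\varphi(t+1,x+1)$ do not all have the same strict sign.
\item The sequence $\epsilon_t\varphi(b_t)$, $t\ge-r_1$, changes sign at most once.
\end{enumerate}
Moreover, $g$ is monotone.
\end{lemma}
\begin{proof}
Let $n(t)$ be the number of sign changes in column $t$, ignoring zeros. Every site other than $o$ in column $t+1$ with $\varphi\neq0$ has a predecessor of the same strict sign. Take an alternating sequence of sites in column $t+1$, delete $o$ if it occurs, and pass to such predecessors. The result is an alternating sequence in column $t$, in the same order. Hence the \emph{loss} $n(t)-n(t+1)+\delta_{t+1,t_0}$ is non-negative. As $n(-r)\le k\le n(r)$, the sum of all losses is at most one. This gives $n(t)\le k+1$. To obtain $Y$, trace back the points of $S_+'$ and discard the lowest path.

For (2), suppose $\varphi(t,x)>0$ while $\varphi(t+1,x)$ and $\varphi(t+1,x+1)$ are negative. Then $\varphi(t,x\pm1)<0$. Choose a longest alternating sequence in column $t+1$ which contains $(t+1,x)$. This site is traced back to $(t,x-1)$, and the next one, if any, to a site above $(t,x+1)$. We can insert $(t,x)$ and $(t,x+1)$, so the loss is at least two, which is impossible.

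For (3), suppose the sign changes between $t$ and $t+1$. If $t+1\ne t_0$, trace back a longest alternating sequence starting at $b_{t+1}$ and put $b_t$ in front. If $t+1=t_0$, then $o$ has a predecessor of the same sign and need not be deleted. In both cases the loss is at least one.

By approximation, $e^{g(t)}-\lambda$ has at most one strict sign change for each real $\lambda$. So $g$ is monotone.
\end{proof}

\subsection{The associated complex function}

Let $\zeta=\zeta(\rho)$ be the point of the upper half-plane with
\begin{equation}\label{zeta}
\arg\zeta=\pi\rho,\qquad\arg(1+\zeta)=\pi\rho v.
\end{equation}
The plane wave $E(t,x)=(1+\zeta)^t\zeta^{-x}$ obeys Pascal's rule, and $\arg E=-\pi\rho y$. We use the complex coordinate
\[
z=\frac{x-t\zeta/(1+\zeta)}{v-\zeta/(1+\zeta)}.
\]
It equals $t$ on the line $y=0$, and $\Im z$ is a positive multiple of $y$.

Let $\Pi$ be the parallelogram $|t|\le r_1-3$, $B+10\le y\le r-10$. A \emph{reference function} is a complex function $\Phi$ without zeros which obeys Pascal's rule on and next to $\Pi$, and whose ratios $\Phi(t,x-1)/\Phi(t,x)$ lie in a sufficiently small fixed neighbourhood of $\zeta$. Given $\Phi$ and a real solution $\varphi$ of \eqref{pascal}, there is a unique complex number $F(t,x)$ with
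\begin{equation}\label{defF}
\varphi(u)=\Re\bigl(F(t,x)\Phi(u)\bigr)\qquad\text{for }u=(t,x-1),\;(t,x),\;(t+1,x).
\end{equation}
Indeed the first two equations determine $F$, and the third is their sum. Triangulate the plane by the triangles $(t,x),(t,x+1),(t+1,x+1)$ of the \emph{first kind} and $(t-1,x),(t,x),(t,x+1)$ of the \emph{second kind}. Every edge is a side of a triangle of the first kind. Extend $F$ affinely to all triangles meeting $\Pi$.

\begin{lemma}\label{lem:F}
Let $\varphi$ be regular, and let $h_Y$ be the height function of the family $Y$.
\begin{enumerate}
\item On a triangle of the second kind, $F$ has rank at most one. On a triangle of the first kind it is constant or has positive Jacobian, and if $\Phi=E$ it is a holomorphic affine function of $z$.
\item $F$ has no zeros. Both $\log|F|$ and $\arg F$ satisfy the maximum and the minimum principle on open subsets of $\Pi$.
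\item The oscillation of $\arg F+\arg\Phi+\pi h_Y$ on the lattice points of $\Pi$ is at most $C$.
\end{enumerate}
Here $\arg\Phi$ is the branch which changes by less than $\pi$ between adjacent points.
\end{lemma}
\begin{proof}
(1) A triangle of the second kind is mapped into the line $\{p:\Re(p\,\Phi(t,x))=\varphi(t,x)\}$, which misses $0$. For a triangle of the first kind put $u_0=(t,x)$, $u_1=(t+1,x)$, $u_2=(t+1,x+1)$ and $l_j(p)=\varphi(u_j)-\Re(p\,\Phi(u_j))$. By \eqref{defF} its three sides are mapped into the three lines $l_j=0$. No two of these are parallel, so the increments of $F$ along the sides are determined by $\Phi$ up to a common real factor. For $\Phi=E$ this gives
\begin{equation}\label{CR}
F(t+1,x+1)-F(t,x+1)=-\frac{\zeta}{1+\zeta}\bigl(F(t,x+1)-F(t,x)\bigr),
\end{equation}
which says that $F$ is affine in $z$. The sign of the Jacobian for general $\Phi$ follows by continuity.

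(2) For $\Phi=E$ the arguments of $\Phi(u_1)/\Phi(u_0)$ and $\Phi(u_2)/\Phi(u_0)$ are $\pi\rho v$ and $\pi\rho v-\pi\rho$. Hence $\Phi(u_0)=\alpha_1\Phi(u_1)+\alpha_2\Phi(u_2)$ with $\alpha_1,\alpha_2>0$, and this persists for general $\Phi$. The functions $l_0$, $-\alpha_1l_1$, $-\alpha_2l_2$ have a constant sum, and two of them vanish at each vertex of the image triangle. So they have a common weak sign on that triangle. If it contained $0$, this would contradict Lemma \ref{lem:signs}(2).

Write $\log F=\psi+i\theta$, so that $\dd\psi\wedge\dd\theta\ge0$. Suppose that one of the functions $\pm\psi,\pm\theta$ has a non-empty open superlevel set $O$ which is relatively compact in the given open set. By Stokes' theorem $\int_O\dd\psi\wedge\dd\theta=0$. Hence $F$ is constant on every triangle of the first kind which meets $O$. In a triangle of the second kind, $F$ is constant on segments reaching the sides, so some triangle of the first kind does meet $O$. It is then contained in $O$, and so are all triangles of the first kind sharing a vertex with it. Continuing in this way we leave the given set, a contradiction.

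(3) For a site $u$ and a vertex $(t,x)$ related as in \eqref{defF}, let $n(u)$ be the integer nearest to $-(\arg F(t,x)+\arg\Phi(u))/\pi$. It does not depend on the vertex, because the three possible vertices form a triangle on which $\Re(F\Phi(u))=\varphi(u)\ne0$. The sign of $\varphi(u)$ is $(-1)^{n(u)}$.

One step up a column decreases $\arg\Phi$ by an angle in $(0,\pi)$. Hence $n$ increases by one at each sign change and is otherwise constant. A step of a path of $Y$ changes $\arg\Phi$ by less than $\pi$ and preserves the sign, so it preserves $n$. By Lemma \ref{lem:signs}(1), the number of sign changes between two sites of a column differs by $O(1)$ from the number of paths of $Y$ between them. Finally, the middle path of $Y$ crosses all columns of $\Pi$ inside $\Pi$, and $h_Y$ is constant along it. So $n-h_Y$ has bounded oscillation.
\end{proof}

\begin{lemma}\label{lem:phase}
If $\varphi$ is regular and $\Phi=E$, then the oscillation of $\arg F$ on $\Pi\cap\{|z|\le4L\}$ is at most $C$.
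\end{lemma}
\begin{proof}
By Lemma \ref{lem:F}(3) it suffices to show $|h_Y-\rho y|\le C$ on this set. We have $|h_Y-\rho y|\le C$ along the bottom of $\Pi$, and $|h_Y-\rho y|\le CM$ along its other sides by admissibility. So, with $\delta=CM/r$,
\begin{equation}\label{Yboundary}
|h_Y-\rho y|\le\delta(y+t^2/r)+C\qquad\text{along }\partial\Pi.
\end{equation}
As barriers we use binomial coefficients with complex parameters. For $\zeta'=\zeta(\rho')$ and a complex number $\alpha$ with $|\alpha|\gg r$ let
\[
\Phi(t,x)=\text{const}\cdot\frac{\Gamma(t+\alpha+\alpha\zeta')}{\Gamma(x+\alpha\zeta'+1)\,\Gamma(t-x+\alpha)}.
\]
More precisely, $\Phi$ is defined by $\Phi(0,0)=1$ and the compatible relations
\[
\frac{\Phi(t,x-1)}{\Phi(t,x)}=\frac{x+\alpha\zeta'}{t-x+\alpha}=\frac{\Phi(t+1,x)}{\Phi(t,x)}-1.
\]
It is a reference function if $\rho'$ is close to $\rho$. Summing the logarithms of these ratios gives
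\[
\log\Phi=t\log(1+\zeta')-x\log\zeta'-\frac{((1+\zeta')x-\zeta't)^2}{2\alpha\zeta'(1+\zeta')}+O\Bigl(\frac r{|\alpha|}+\frac{r^3}{|\alpha|^2}\Bigr).
\]
As $\zeta'$ is not real, we can choose $\alpha$ so that the quadratic term equals $\pm i\pi\delta t^2/r$ on the line $y=0$. Then $|\alpha|\asymp r/\delta$, and the error is $O(1)$ because $\delta^2r\le C$. Thus
\[
-\frac1\pi\arg\Phi=\rho'y\mp\delta t^2/r+O(\delta y)+O(1)\qquad\text{on }\Pi.
\]
Take $\rho'=\rho\mp C\delta$. By \eqref{Yboundary}, $\pm(\pi h_Y+\arg\Phi)\ge-C$ along $\partial\Pi$. By Lemma \ref{lem:F}(2),(3) the same holds inside $\Pi$, with a larger constant. Hence $|h_Y-\rho y|\le C\delta(y+t^2/r)+C$ on $\Pi$. This is bounded for $|z|\le4L$, since $\delta L\le C$.
\end{proof}

From now on $\Phi=E$, and we write $F_\varphi$ for $F$. It depends linearly on $\varphi$. Let $D(z,s)$ be the closed disc of centre $z$ and radius $s$. For a large constant $s_0$ put
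\[
\DD=\{z:\;|z|\le2L,\;\Im z\ge s_0\},\qquad\Delta(z)=D(z,\tfrac12\Im z).
\]

\begin{lemma}\label{lem:harnack}
Let $\varphi\in\cV$ and $z\in\DD$. Then
\begin{equation}\label{harnack}
\max_{\Delta(z)}|F_\varphi|\le C\min_{\Delta(z)}|F_\varphi|.
\end{equation}
Consider any sequence of instances with $F_\varphi(z)\ne0$ and $\Im z\to\infty$, and rescale $\Delta(z)$ to the unit disc. Then a subsequence of the functions $F_\varphi/F_\varphi(z)$ converges uniformly to a function holomorphic in the interior.
\end{lemma}
\begin{proof}
We prove \eqref{harnack} and equicontinuity for regular $\varphi$; both pass to limits. Put $s=\Im z$ and $\log F=\psi+i\theta$. By Lemma \ref{lem:phase} we may subtract a constant from $\theta$ so that $|\theta|\le C$ on $D(z,0.75s)$. Let $\tilde\psi$ be $\psi$ truncated to an arbitrary interval of length $J\ge1$, and let $m_T\le J$ be its oscillation on a triangle $T$.

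The sublevel sets of $|F|$ in $T$ are convex. So the coarea formula gives $\int_T|\nabla\tilde\psi|\le Cm_T$. The image of a triangle of the second kind is the image of one of its sides, so its $m_T$ is at most that of a neighbour of the first kind. For $T$ of the first kind we claim
\[
\int_T\dd\tilde\psi\wedge\dd\theta\ge c\min(m_T,m_T^2).
\]
The integral is that of $|p|^{-2}$ over the part of $F(T)$ lying in an annulus of logarithmic width $m_T$, which $F(T)$ crosses. Split the annulus into $\lceil m_T\rceil$ annuli of equal logarithmic width $m'$. Each contains a disc $D(p,m'|p|/4)$ with $p\in F(T)$, whose radius is at most the diameter of $F(T)$. As $F(T)$ has a fixed shape, it covers a fixed proportion of this disc. So each annulus contributes at least $cm'^2$, which proves the claim.

Let $0\le\chi\le1$ be equal to $1$ on $D(z,0.7s)$ and to $0$ outside $D(z,0.74s)$, with $|\nabla\chi|\le C/s$. Put $\chi_T=\min_T\chi$ and $\cE=\int\chi^2\,\dd\tilde\psi\wedge\dd\theta$. By Stokes' theorem $\cE=\int2\chi\theta\,\dd\chi\wedge\dd\tilde\psi$. Summing over the $O(s^2)$ triangles of the first kind in $D(z,0.75s)$, we get
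\[
c\sum_T\chi_T^2\min(m_T,m_T^2)\le\cE\le\frac Cs\sum_T\Bigl(\chi_T+\frac1s\Bigr)m_T\le C\sqrt{J\cE}+CJ.
\]
The last step uses the Cauchy--Schwarz inequality and $m_T^2\le J\min(m_T,m_T^2)$. Hence $\cE\le CJ$.

Suppose that $\psi$ has oscillation $J\ge1$ on $D(z,0.6s)$, and truncate to its range there. By the maximum principle, $\tilde\psi$ has oscillation $J$ on each circle about $z$ with radius between $0.6s$ and $0.7s$. Therefore
\[
cJs\le\sum_{\chi_T\ge1/2}m_T\le Cs\sqrt{\cE}+C\cE\le Cs\sqrt J+CJ.
\]
If $s_0$ is large, this forces $J\le C$, which proves \eqref{harnack}.

Now truncate to a bounded interval containing that range in its interior. The bound on $\cE$ gives $\int_{D(z,0.55s)}|\nabla\log F|^2\le C$, because $\nabla F$ on a triangle of the second kind is controlled by $\nabla F$ on its neighbours. By the maximum principle, the oscillation of $\psi$ or $\theta$ on a disc of radius $\varepsilon s$ centred in $\Delta(z)$ is at most that on each concentric circle of radius between $\varepsilon s$ and $s/20$. By the Cauchy--Schwarz inequality it is therefore $O(|\log\varepsilon|^{-1/2})$. This is equicontinuity. Finally, by \eqref{CR} every uniform limit satisfies the Cauchy--Riemann equation in the sense of distributions.
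\end{proof}

\subsection{The boundary Harnack principle}\label{sec:bhp}

\begin{proof}[Proof of Proposition \ref{prop:onepath}]
\emph{Step 1: the ratio.} For every constant $s_1\ge s_0$ there is $C_1$ with the following property. If $\varphi\in\cV$, $|z|\le3L/2$ and $s_0\le\Im z\le s_1$, then
\begin{equation}\label{wallcomp}
|F_\varphi(z)|\,|E(z)|\asymp\max_{|t-\Re z|\le C_1}|\varphi(b_t)|,
\end{equation}
with constants depending on $s_1$. Here $|E|=|1+\zeta|^t|\zeta|^{-x}$ also for real $t,x$. The upper bound for $F_\varphi$ follows by iterating \eqref{down}. For the lower bound, iterate \eqref{up} to express $\varphi(b_t)$ by values at nearby sites of $\DD$, and apply \eqref{defF} and \eqref{harnack}. Neither recursion uses Pascal's rule at $o$.

If $F_\varphi$ has a zero in $\DD$ for some non-zero $\varphi\in\cV$, then it vanishes on $\DD$ by \eqref{harnack}. By \eqref{wallcomp}, $g$ is then constant near $t_0$ and we are done. Otherwise $Q=F_{\varphi_1}/F_{\varphi_0}$ is continuous on $\DD$ and takes no real value. The rest of the proof is symmetric in $\varphi_0$ and $\varphi_1$, so we may assume $\Im Q>0$. Put
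\[
f=\log Q,\qquad\omega=\Im f\in(0,\pi).
\]

\emph{Step 2: interior estimates.} Fix $z\in\DD$ and put $\lambda=\Re Q(z)$. Apply Lemma \ref{lem:harnack} to $\varphi_0$, $\varphi_1$ and $\varphi_1-\lambda\varphi_0$. On $\Delta(z)$ it shows that $|Q|\asymp|Q(z)|$ and that $P=(Q-\lambda)/\Im Q(z)$ is bounded. We have
\[
f-f(z)=\log\bigl(1+\beta(P-i)\bigr),\qquad\beta=\Im Q(z)/Q(z),\quad|\beta|=\sin\omega(z).
\]
Hence
\begin{equation}\label{gradient}
|f(z')-f(z)|\le C\omega(z)\qquad\text{for }z'\in\Delta(z).
\end{equation}
Along any sequence with $\Im z\to\infty$, a subsequence of the rescaled functions $P$ converges uniformly to a holomorphic function. Then so does a subsequence of $(f-f(z))/|\beta|$. It follows that for every $\varepsilon>0$ there is $s_1\ge2s_0$ such that
\begin{equation}\label{meanvalue}
\omega(z)\le(1+\varepsilon)\times\bigl(\text{mean of }\omega\text{ on }\partial\Delta(z)\bigr)\qquad\text{for }z\in\DD,\;\Im z>s_1.
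\end{equation}
By strict concavity of the square root we can fix $\varepsilon>0$, and with it $s_1$, so that
\begin{equation}\label{epschoice}
(1+\varepsilon)^2\,\frac1{2\pi}\int_0^{2\pi}\bigl(1+\tfrac12\sin\vartheta\bigr)^{1/2}\dd\vartheta\le1.
\end{equation}

\emph{Step 3: boundary values.} Let $g_-(\xi)$ and $g_+(\xi)$ be the minimum and maximum of $g$ on $[\xi-C_1,\xi+C_1]$, and put $d=g_+-g_-$. Let $z$ be as in \eqref{wallcomp}, $\xi=\Re z$ and $|t-\xi|\le C_1$. Applying \eqref{wallcomp} to $\varphi_0$, $\varphi_1$ and $\varphi_1-e^{g(t)}\varphi_0$ gives
\begin{equation}\label{crude}
g_-(\xi)-C\le\Re f(z)\le g_+(\xi)+C
\end{equation}
and $|Q(z)e^{-g(t)}-1|\le C(e^{d(\xi)}-1)$. Using the second estimate when $d(\xi)$ is small and the first otherwise, we obtain
\begin{equation}\label{robin}
|f(z)-g(t)|\le Cd(\xi),\qquad\text{and in particular}\quad\omega(z)\le Cd(\xi).
\end{equation}
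The points $\pm5L/4+is_0$ are joined in $\DD$ by a chain of $O(\log L)$ discs $\Delta(\cdot)$. By \eqref{gradient}, \eqref{crude} and the monotonicity of $g$, its total variation on $[-L-C_1,L+C_1]$ is thus $O(\log L)$. Therefore
\begin{equation}\label{totalvar}
\int_{-L}^Ld(\xi)\,\dd\xi\le C\log L.
\end{equation}

\emph{Step 4: $\omega$ is small on average.} Put $\ell=L^{1/3}$. Start a Markov chain at $z_0=\xi+is$, where $|\xi|\le2\ell$ and $s_1\le s\le\ell$, and let $z_{n+1}$ be uniform on $\partial\Delta(z_n)$. Let $\tau_1$ be the first time with $\Im z_n\le s_1$. Let $\tau$ be the minimum of $\tau_1$ and the first time with $|z_n|\ge L$.

By \eqref{epschoice}, $(1+\varepsilon)^{2n}(\Im z_n)^{1/2}$ is a supermartingale, so $\Ex(1+\varepsilon)^{2\tau_1}\le Cs^{1/2}$. The chain is a Brownian motion in the upper half-plane observed at stopping times, so $\Prob(|z_\tau|\ge L)\le Cs/L$. By \eqref{meanvalue}, \eqref{robin} and the Cauchy--Schwarz inequality,
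\[
\omega(z_0)\le\Ex\bigl[(1+\varepsilon)^\tau\omega(z_\tau)\bigr]\le Cs^{3/4}L^{-1/2}+C\,\Ex\bigl[(1+\varepsilon)^{\tau_1}\,(d\,\mathbf 1_{[-L,L]})(\Re z_{\tau_1})\bigr].
\]
The joint law of $\tau_1$ and $z_{\tau_1}-z_0$ does not depend on $\xi$. For either of the intervals $I_\pm=\pm[\ell,2\ell]$, estimate \eqref{totalvar} therefore yields
\begin{equation}\label{average}
\frac1\ell\int_{I_\pm}\omega(\xi+is)\,\dd\xi\le Cs^{3/4}L^{-1/2}+Cs^{1/4}\ell^{-1}\log L.
\end{equation}

\emph{Step 5: conclusion.} Sum \eqref{average} over the heights $s=(3/2)^js_1\le\ell$ and use \eqref{totalvar} once more. We find points $\xi_\pm\in I_\pm$ with
\[
d(\xi_\pm)+\sum_s\omega(\xi_\pm+is)\le CL^{-1/4}\log L.
\]
By \eqref{gradient}, $f$ varies by at most $CL^{-1/4}\log L$ along each of these two vertical chains. Their top points are joined by a bounded number of discs. By \eqref{gradient} again, $\omega$ grows along these by at most a constant factor, so the same bound holds for the variation of $f$. Now \eqref{robin} gives
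\[
|g(\lfloor\xi_+\rfloor)-g(\lfloor\xi_-\rfloor)|\le CL^{-1/4}\log L\le Cr^{-1/5}.
\]
As $\ell=r^{7/24}$, both $t_0-1$ and $t_0$ lie between these two points. Since $g$ is monotone, \eqref{odds} completes the proof.
\end{proof}

\subsection{Uniqueness and convergence}

\begin{lemma}\label{lem:unique}
Let $|W(t)-vt|\le B$ on $\Z$. There is at most one Gibbs measure $\nu$ above $W$ such that $\nu\bigl(\max_{\Lambda_{3r/2}}|h-\rho y|\le4r^{1/15}\bigr)\to1$ as $r\to\infty$.
\end{lemma}
\begin{proof}
Take $\Omega$ as in Section \ref{sec:signs}. Choose data with $\lfloor\rho r\rfloor$ paths whose heights are $\rho y+O(1)$, and put $m=\lceil5r^{1/15}\rceil$. Let $\nu_r^-$ be the finite model obtained by deleting the $m$ lowest points on each side, and $\nu_r^+$ the one obtained by adding the $m$ lowest vacant sites on each side.

Recall that $0\le h\le x-W(t)$. With $\nu$-probability tending to one, the values of $h$ on the first and last column and on the top row of $\Omega$ therefore lie between those of $\nu^-_r$ and $\nu^+_r$. Pass to a subsequence along which $\nu_r^\pm$ converge to Gibbs measures $\nu^\pm$. By Fact \ref{fact:mono}, every $\nu$ as in the lemma is stochastically between $\nu^-$ and $\nu^+$. We assume that one exists, and show $\nu^-=\nu^+$.

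Let $W'\ge W$ be a path which differs from $W$ at finitely many times. It arises from $W$ by finitely many steps, each of which raises the current wall by one at a time $t_0$ preceded by a horizontal step. A finite model conditioned to stay above the current wall is the finite model for that wall. So $\Prob(X_1>W')$ is a fixed finite product of vacancy probabilities as in Proposition \ref{prop:onepath}, with a larger $B$. We can pass from $\nu_r^-$ to $\nu_r^+$ by adding $2m$ paths one at a time, through admissible data. Hence
\[
|\nu_r^+(X_1>W')-\nu_r^-(X_1>W')|=O(r^{1/15-1/5})\longrightarrow0.
\]
The event $X_1(t)>x$ is of this form, with $W'(s)=\max(W(s),\min(x,x-t+s))$. So $X_1(t)$ has the same law under $\nu^+$ and $\nu^-$. Couple the paths $X$ of $\nu^+$ and $X'$ of $\nu^-$ so that $X_i\le X_i'$, where a missing path is $+\infty$. All $X_i$ are finite because $\nu^+$ dominates $\nu$, and $X_1=X_1'$ almost surely.

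Suppose that $X_i=X_i'$ for $i\le j$. Given all other values, $X_j$ and $X_j'$ are uniform on $(-n,n)$ on sets $\mathcal B\subset\mathcal B'$ of bridges. These have the same end points and floor, and ceilings $X_{j+1}\le X'_{j+1}$, so the two uniform laws are stochastically ordered. The areas below the two bridges have equal expectations, since $X_j=X_j'$. Hence the two laws coincide almost surely, that is, $\mathcal B=\mathcal B'$. The largest element of $\mathcal B$ is
\[
t\longmapsto\min\bigl(X_{j+1}(t)-1,\;X_j(-n)+n+t,\;X_j(n)\bigr),
\]
and similarly for $\mathcal B'$. The last two terms tend to infinity with $n$, because $X_j>W$ and $0<v<1$. Thus $X_{j+1}=X'_{j+1}$, and $\nu^-=\nu^+$ by induction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:gibbs} and \ref{thm:universal}]
Under the assumptions of Section \ref{sec:assumptions}, the height at each fixed site is bounded, and every subsequential limit of $h_N$ is a Gibbs measure above $W$. By Lemma \ref{lem:locallaw} it satisfies the hypothesis of Lemma \ref{lem:unique}. So all such sequences converge to one and the same measure $\mu_{W,\rho}$.

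For $W$ as in Theorem \ref{thm:gibbs} such a sequence exists: take finite models with boundary heights $\rho y+O(1)$ and $N=r-C$. The limit has the required asymptotic slope by Lemma \ref{lem:locallaw}. Any Gibbs measure with that slope, viewed as a constant sequence, satisfies the assumptions and hence equals $\mu_{W,\rho}$. Continuity follows by applying the same convergence statement to $\mu_{W_n,\rho_n}$, with $N=N_n$ growing fast enough.

It remains to show that the Green functions of these finite models converge. For $s\le t$, Lemma \ref{lem:green}(3) shows that $G(b_s,b_t)$ converges. Its limit is positive. Indeed, let $W'\ge W$ be a finite modification of $W$ with $W'\ge W+1$ on $[s,t]$. As $\rho<1$, replacing each $X_i$ by $\max(X_i,W'+i)$ almost surely changes only finitely many values. So $\mu_{W,\rho}(X_1>W')>0$ by the Gibbs property. For $s<t$ the identity
\[
G(b_s,b_t)\,G(b_t,b_s)=G(b_s,b_s)\,G(b_t,b_t)-\Prob(b_s,b_t\text{ are vacant})
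\]
now shows that $G(b_t,b_s)$ converges too. By the reduction to the wall all entries converge. Each entry of the limit $G_{W,\rho}$ is a rational function, with non-vanishing denominator, of finitely many local probabilities of $\mu_{W,\rho}$. In particular it is continuous, and it does not depend on the approximating models. Lemma \ref{lem:green}(1) and inclusion--exclusion give the determinantal formula.
\end{proof}

\subsection{Periodic walls}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
Take the ceiling $U=W+n+1$ and $r=mq$, and let $S,S'$ consist of the $k$ lowest sites. Write $\cN_n$ for the path counts in this strip. In the coordinate $x-W(t)$, each time step is an upper or lower bidiagonal $n\times n$ matrix with unit entries, and both kinds occur. Their product $T$ over one period is invertible and totally non-negative, with positive entries next to the diagonal. By the theorem of Gantmacher and Krein \cite{GanKre02}, a power of $T$ is totally positive and its eigenvalues are positive and simple, $2^q\ge\lambda_1>\ldots>\lambda_n>0$. Let $\mathsf P_j$ be the spectral projections.

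Transporting $u,u'$ to time $0$ by the one-step matrices or their inverses gives vectors $\alpha_u,\beta_{u'}$. With $\sigma_j(u,u')=\alpha_u^\top\mathsf P_j\beta_{u'}$ we have
\begin{equation}\label{moments}
\cN_n\bigl(u,u'+l(q,p)\bigr)=\sum_j\lambda_j^l\,\sigma_j(u,u'),\qquad\sigma_j\bigl(u,u'+(q,p)\bigr)=\lambda_j\sigma_j(u,u'),
\end{equation}
the first identity holding whenever $u'+l(q,p)$ is not earlier than $u$.

The sum in \eqref{green} equals $\alpha_u^\top\mathsf P\beta_{u'}$, where $\mathsf P$ projects onto $T^m\operatorname{span}S'$ along the orthogonal complement of $(T^\top)^m\operatorname{span}S$. By Perron's theorem for the $k$th exterior power of $T$, $\mathsf P\to\mathsf P_1+\ldots+\mathsf P_k$ as $m\to\infty$. So the finite models converge to a Gibbs measure in the strip, with Green function
\begin{equation}\label{stripgreen}
G_{n,k}=\cN_n-\sum_{j\le k}\sigma_j.
\end{equation}
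Let $k=\lfloor\rho n\rfloor$. Apply Lemma \ref{lem:step} with $r=n^2$, $r'=n-B-2$, $\delta=2/n$ and $\eta=C/n$. It shows that these measures satisfy the assumptions of Section \ref{sec:assumptions} with $N=n/2$. By the previous proof, $G_{n,k}\to G_{W,\rho}$ as $n\to\infty$.

For $s\le t$, Lemma \ref{lem:green}(3) and Fact \ref{fact:mono} show that $G_{n,k}(b_s,b_t)$ is non-increasing in $k$. So the numbers $\sigma_j(b_s,b_t)$ are non-negative, with sum at most $\cN(b_s,b_t)$. By the reduction to the wall and \eqref{moments}, for any $u,u'$ there is thus an $l$ such that the measures $\sum_j\lambda_j^l\sigma_j(u,u')\delta_{\lambda_j}$ have total variation bounded in $n$. Their moments converge by \eqref{moments}. By the Weierstrass theorem they converge weakly. This proves the existence of $\sigma_{u,u'}$, and the same theorem gives its uniqueness.

Next, \eqref{zeta} and the law of sines give $\lambda(\rho)=(1+\zeta)^q\zeta^{-p}$ at $\zeta=\zeta(\rho)$. This rational function has only real critical points, so $\lambda(\rho)$ decreases strictly to $0$. The curve $\zeta(\rho)$ and its complex conjugate encircle the origin, whence
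\[
\lim_{n\to\infty}\frac1n\operatorname{tr}T^l=\binom{ql}{pl}=\frac1{2\pi i}\oint\frac{(1+\zeta)^{ql}}{\zeta^{pl}}\frac{\dd\zeta}\zeta=\int_0^1\lambda(\rho)^l\,\dd\rho.
\]
Therefore $\lambda_{\lfloor\rho n\rfloor}\to\lambda(\rho)$. Passing to the limit in \eqref{stripgreen} proves the formula for all but countably many $\rho$. Since $G_{W,\rho}$ is continuous in $\rho$, the measure $\sigma_{u,u'}$ has no atom at any $\lambda(\rho)$, and the formula holds for all $\rho$.
\end{proof}

For \eqref{fuss}, recall that the Stieltjes transform of the Fuss--Catalan distribution at $\lambda=(1+\zeta)^q/\zeta$ is $(1+\zeta)/\lambda$. Its primitive with respect to $\lambda$ is $(q-1)\zeta-\log\zeta$. By Stieltjes inversion the mass above $\lambda(\rho)$ is $\rho-(q-1)\Im\zeta(\rho)/\pi$.

\section{Proofs of the tiling statements}\label{sec:tilingproofs}

\begin{proof}[Proof of Theorem \ref{thm:tilings}]
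Let $N=\varepsilon_nn$, where $\varepsilon_n\to0$ so slowly that $N\to\infty$ and the height function differs from $nH(\cdot/n)$ by $o(N)$ in probability. By \eqref{curvedwall}, $|W_n(t)-vt|\le B+O(\varepsilon_nt^2/N)$. The hypothesis on $H$ gives \eqref{ass:flat} for some $\delta_N\to0$. Now apply Theorem \ref{thm:universal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:area}]
By symmetry, the limit shape of the $(2k,R,R)$-hexagon is constant along the horizontal axis. Its restriction to the upper half is therefore the limit shape of the half-hexagon. The points of the axis with $t/(2R)=s\in(0,1)$ lie inside the inscribed ellipse, where the shape is analytic. The formula of \cite{CLP98} gives the density $\rho(s)$ of paths there; it is the number $2H(\tau,0)$ of \cite{Sch11}. As in the previous proof, the local limit at such a point is $\mu_{W,\rho(s)}$.

Let $u,u'$ be the sites of a column $t$ lying $i$ and $j$ steps above $b_t$. Put $e=1$ for even $t$ and $e=2$ for odd $t$. By the reflection principle,
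\[
\cN\bigl(u,u'+m(2,1)\bigr)=\frac2\pi\int_0^\pi\bigl(2\cos\tfrac\vartheta2\bigr)^{2m}\sin\bigl((i+\tfrac e2)\vartheta\bigr)\sin\bigl((j+\tfrac e2)\vartheta\bigr)\,\dd\vartheta.
\]
Here $\lambda(\rho)=4\cos^2(\pi\rho/2)$. By Theorem \ref{thm:periodic}, the kernel of the occupied sites in this column is the same integral with $m=0$, taken over $[0,\pi\rho]$. This is $\mathcal S^{e,\rho}_{ij}$. Put $V_t=X_1(t)-W(t)-1$. If $t/(2R)\to s$ with fixed parity of $t$, it follows that
\begin{equation}\label{gapprob}
\Prob(V_t\ge m)\longrightarrow\det\bigl(\delta_{ij}-\mathcal S^{e,\rho(s)}_{ij}\bigr)_{0\le i,j<m}.
\end{equation}

Next we show that $\Ex V_t^2$ is bounded uniformly in $t$ and $k$. Choose an even $t'\in[0,2R]$ with $|t-t'|\le1$, and consider the $(k,2R)$-half-hexagon on the time interval $[t'-2R,t'+2R]\supset[0,2R]$. The original paths start and end as low as possible. By Fact \ref{fact:mono}, $V_t$ is thus stochastically dominated by the corresponding variable in the longer half-hexagon, at distance at most one from its centre.

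There we apply Lemma \ref{lem:locallaw} with a small fixed $\delta_N$ and with $N$ a small fixed multiple of $k$. By the convergence to the limit shape and the concentration inequality for heights \cite{CEP96,Gor21}, the event \eqref{ass:flat} fails with probability $O(e^{-ck})$. Hence $\Prob(V_t>r)\le Cr^{-10}$ for $1\le r\le\sqrt N$. As $V_t\le R$, the second moments are bounded.

Finally, the variables $V_t$ at two distinct macroscopic times are asymptotically independent. Indeed, given the heights outside two disjoint boxes, the heights inside them are independent, and Theorem \ref{thm:universal} applies to every sequence of boundary values satisfying \eqref{ass:flat}. So for fixed $J$ the variance of $R^{-1}\sum_t\min(V_t,J)$ tends to zero. By \eqref{gapprob} its mean tends to the asserted integral with the sum restricted to $m\le J$. The second moment bound allows us to let $J\to\infty$.
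\end{proof}

\section{Conclusion}
We have determined the local statistics of lozenge tilings at points of a wall where the limit shape is differentiable and liquid, for every wall within bounded distance of a dilated $C^2$ curve of non-extremal slope. The modified sine kernel of the half-hexagon is the simplest member of the resulting family of determinantal processes.

Several questions remain open. We have not treated boundaries through which paths enter or leave, nor walls with unbounded fluctuations, such as the trajectory of a random walk. For aperiodic walls we have no closed formula for the kernel. Theorem \ref{thm:area} gives only the leading order of the area below the lowest path. We expect Gaussian fluctuations of order $\sqrt R$, but the exponent in Proposition \ref{prop:onepath} is too small to prove this.

\end{document}
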